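\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dm}{d_{\min}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Coarse-Grained Smoothness for RL\\ in Stochastic Continuous Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If an agent can move quickly from any state to any nearby state, optimal values cannot jump by much. In stochastic continuous domains no state can be reached exactly, and the existing extension of this principle has to assume a bound on the small-scale jumps of the Q-function. We remove that assumption. For arbitrary dynamics followed by Gaussian noise, and arbitrary bounded rewards, we show that the ability to reach small balls is enough to bound differences of Q-values. The cost of the noise is explicit, does not depend on the horizon, and is optimal up to absolute constants in every dimension when the balls hold at least half of the noise. For general noise, we give a necessary and sufficient condition for approximate reachability to yield a horizon-free bound.
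\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent in a continuous environment may never visit the same state twice, so it must infer the values of new states from those of their neighbors. Theory usually justifies this inference by taking the optimal Q-function to be Lipschitz continuous. \citet{gottesman} observed that this fails in simple goal-reaching tasks, and proposed deriving a coarser kind of smoothness from the dynamics. Their Theorem~1 bounds the difference in value between nearby states, provided that each can be reached \emph{exactly} from the other. This excludes every domain whose transitions have a density. To treat such domains they let the agent reach a small ball, and add a hypothesis which they regard as unavoidable: that the variation of the Q-function inside the ball is already known to be small.

We show that this hypothesis can be replaced by conditions on the dynamics alone. When transitions include Gaussian noise, an agent that reaches small balls in expected time $K$ obeys the same type of bound as an agent that reaches points, with an additional delay of order $K_*$ steps. We compute $K_*$, show that its order is optimal, and recover the earlier bound on state values when there are no noisy coordinates. Neither the rewards nor the dynamics need be continuous. We then drop the Gaussian model and characterize the approximately controllable domains that admit a horizon-free bound. Together, the results bound the coarse-grained Lipschitz constant of stochastic continuous domains at every length-scale.

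\section{Background and Notation}

We consider an MDP with state space $\cS$, action space $\mathcal{A}$, transition kernel $T$, reward $R\in[r_{\min},r_{\max}]$ and discount factor $\gamma\in(0,1)$. The spaces are standard Borel, and $T$, $R$ and the metric $d$ on $\cS$ are Borel. Policies may be randomized and history dependent. We write $x=(s,a)$ for a state--action pair, $\Delta r=r_{\max}-r_{\min}$, and $\Phi$ for the standard normal distribution function.

The optimal value functions are universally measurable and satisfy $Q^*(x)=R(x)+\gamma\int V^*\,dT(\cdot|x)$ and $V^*(s)=\sup_aQ^*(s,a)$ \citep[Chapter~9]{bertsekas}. The shifted value $U\equiv V^*-r_{\min}/(1-\gamma)$ therefore obeys
\begin{equation}\label{eq:excessive}
0\le U\le\frac{\Delta r}{1-\gamma},\qquad U(s)\ge\gamma\int U\,dT(\cdot|s,a)\quad\text{for all }s,a.
\end{equation}
For two pairs $x_1,x_2$ we put $\Delta Q^*=|Q^*(x_1)-Q^*(x_2)|$, and denote the larger of their Q-values by $Q^*_{\max,(1,2)}$.

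\subsection{Exact Reachability and Bounds}

\citet{gottesman} assume that whenever $d(s,s')\le\dm$, the agent can get from $s$ to $s'$ within $k$ steps with probability $1-\delta$, while surely staying within $\dm$ of $s'$.\footnote{Numbered statements from that paper refer to its arXiv version.} The argument for their Theorem~1 gives
\begin{equation}\label{eq:old}
V^*(s')-V^*(s)\le\frac{1-\gamma^k}{1-\delta\gamma^k}\left(V^*(s')-\frac{r_{\min}}{1-\gamma}\right).
\end{equation}
This bound is \emph{local}, since it shrinks with the values being compared. It is also \emph{horizon-free}, since it never exceeds $k\Delta r/(1-\delta)$. We wish to keep both properties.

Their theorem is stated for $Q^*$ at arbitrary actions, and in that form it needs a correction. Take two nearby states $0$ and $1$, let the action name the next state, and let $R(s,a)=s$. Then $Q^*(1,1)-Q^*(0,0)=1+\gamma$, while the stated bound is $1$. Our bounds on $Q^*$ account for the reward and the displacement caused by the first action.

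\section{Related Work}

Many exploration algorithms for metric spaces take Lipschitz continuity of $Q^*$ as given \citep{ni,sinclair}, or allow an additive deviation from it \citep{touati}. Other work derives regularity from the model. \citet{harder} obtain moduli of continuity for the value of a fixed policy from continuity of its rewards and dynamics. They also show that Gaussian noise makes such values differentiable, and \citet{osband} likewise note that noise smooths future values. The gradient bound that smoothing provides is of order $\Delta r/(\sigma(1-\gamma))$ for noise level $\sigma$, and so degrades with both small noise and long horizons. \citet{arroyo} use couplings to prove Lipschitz estimates above the step size for a specific family of stochastic games.

Horizon-free bounds are well known in finite MDPs, where value differences are controlled by the diameter \citep{bartlett,jaksch} or by hitting costs \citep{dai}. These quantities involve the time needed to hit individual states, which is infinite in our setting. On general spaces the classical substitute is a minorization condition \citep{meyn}. With Gaussian noise, a common minorant for transitions whose means are $\dm$ apart has mass $\exp(-\Omega(\dm^2/\sigma^2))$. Our constants involve the ratio of the \emph{target radius} to $\sigma$, and stay bounded when the two shrink together.

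The closest result is Theorem~3 of \citet{gottesman}, which treats approximate reachability. It adds to Eq.~\ref{eq:old} a multiple of the variation of $Q^*$ over a target ball, and leaves that variation as an assumption. Theorem~\ref{thm:local} below needs no such term, and Theorems~\ref{thm:char} and~\ref{thm:global} bound it.

Our proofs borrow several ideas. Bounding a value by first traveling to a better state is the argument behind Eq.~\ref{eq:old}. Theorem~\ref{thm:local} is a Harnack inequality. It uses the fact that Gaussian averages of nonnegative functions are log-convex up to a quadratic term, which is central in \citet{eldan}. The dimension-free Harnack inequality of \citet{wang} compares averages of different powers of a function, whereas we need equal powers and a constant tending to $1$ as $\gamma\to1$. Our stopping argument is in the spirit of \citet{rost}. Theorem~\ref{thm:char} is a controlled analogue of the relation between mixing times and hitting times of large sets \citep{oliveira,peres}, and its use of level sets follows \citet{krylov}.

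\section{Motivating Example: A Striped River}\label{sec:example}

The following environment shows why approximate reachability is not sufficient by itself. The state is a real number. Call it even or odd according to the parity of the integer nearest to $s/w$, where the stripe width $w$ is small. The agent chooses a stroke $|a|\le\dm$. The current carries it from $s+a$ to the nearest center of a stripe with the same parity as $s$, and Gaussian noise of standard deviation $\sigma$ is then added. The reward is $1$ on even stripes and $0$ on odd ones.

Whatever the agent does, its parity flips at each step with a fixed probability $q_0\le2\Phi(-w/2\sigma)$. Hence
\begin{equation}\label{eq:stripes}
V^*(0)-V^*(w)=\sum_{t\ge0}\gamma^t(1-2q_0)^t=\frac{1}{1-\gamma(1-2q_0)}.
\end{equation}
Without noise, one stroke brings the agent within $w$ of any nearby point. Nevertheless, states that are $w$ apart differ in value by $1/(1-\gamma)$, the largest amount possible. With $\sigma$ comparable to $w$, the difference is bounded by a constant for every $\gamma$. What matters is therefore the accuracy of control relative to the noise. Here the dependence is roughly $\exp(w^2/8\sigma^2)$. We will see that this is the worst case for global bounds, and that local bounds cost about its fourth power.

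\section{Constraints on the Geometry of Q-functions under Noise}\label{sec:local}

We associate with each state $y$ a Borel \emph{target} $B(y)$, which contains $y$ and lies within distance $\eps$ of it, where $0\le\eps\le\dm/2$.

\begin{assumption}\label{ass:reach}
There is $K\ge1$ such that, whenever $d(s,y)\le\dm$, some policy started at $s$ has $\E\tau\le K$, where $\tau=\inf\{t\ge0:s_t\in B(y)\}$.
\end{assumption}

Let $\rho$ be the infimum of $\sup_\pi\E^\pi\gamma^\tau$ over these pairs $s,y$. By Jensen's inequality, $\rho\ge\gamma^K$. Under either the exact or the approximate reachability assumption of \citet{gottesman}, repeating the $k$-step attempt gives
\begin{equation}\label{eq:rho}
K=\frac{k}{1-\delta},\qquad 1-\rho\le\frac{1-\gamma^k}{1-\delta\gamma^k}.
\end{equation}
Both of those assumptions confine the agent to a ball with probability one, which Gaussian noise does not permit. Assumption~\ref{ass:reach} needs control only on average, as a standard drift argument shows (Appendix~\ref{app:basic}).

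\begin{proposition}\label{prop:drift}
Let $\cS$ be a convex subset of Euclidean space and let $\delta,c\in[0,1)$. Suppose that whenever $d(s,y)\le\dm$ there is an attempt of at most $k$ steps, measurable in $(s,y)$, whose final state $s''$ satisfies $\Prob(s''\in B(y))\ge1-\delta$ and $\E\,d(s'',y)\le c\,\dm$. Then Assumption~\ref{ass:reach} holds with $K=\frac{2k}{(1-\delta)(1-c)}$.
\end{proposition}

Our second assumption says that $D$ of the coordinates receive Gaussian noise. We allow $D=0$, so that exact reachability is a special case.

\begin{assumption}\label{ass:noise}
The state space is $\mathcal{Z}\times\R^D$. Writing $s+v$ for a shift of the second component, we have $d(s,s+v)=|v|$ and $B(y)=\{y+v:|v|\le\eps\}$. Transitions take the form
\[
s_{t+1}=m_{t+1}+\sigma\xi_{t+1},
\]
where $m_{t+1}$ is drawn from an arbitrary kernel given $(s_t,a_t)$, $\sigma>0$, and $\xi_{t+1}$ is a standard Gaussian vector independent of $m_{t+1}$ and the past. If $D=0$, then $\eps=0$. If $D\ge1$, then $\dm\ge5\bar\eta$, where $\bar\eta\equiv\eps+\sigma\sqrt{2\ln K}$.
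\end{assumption}

Because $m_{t+1}$ may be random, this includes Gaussian noise with any covariance $\Sigma(s,a)\succeq\sigma^2I$. The last condition says that targets and noise are small compared with $\dm$. Appendix~\ref{app:noise} treats other noise distributions.

Two more definitions are needed. First, for $D\ge1$ let
\[
\beta(t)=\Prob\bigl(|te_1+\sigma\xi|\le\eps\bigr)
\]
be the chance of hitting a target when aiming at distance $t$ from its center. Assumption~\ref{ass:reach} forces $\beta(0)\ge1/K$. Define $\eta\ge0$ and $K_*$ by
\begin{equation}\label{eq:kstar}
\beta(\eta)=\frac1K,\qquad K_*=\frac{1}{\beta(0)}\exp\left(\frac{\eta^2}{2\sigma^2}\right).
\end{equation}
Thus $\eta$ is the largest constant aiming error that is compatible with hitting the target in expected time $K$. We have $\eta\le\bar\eta$ and $K_*\ge K$ (Appendix~\ref{app:local}). For $D=0$ we set $K_*=0$.

Second, let $N(s,y)$ be the least number of hops of length at most $\dm-\eps$ that lead from $s$ to $y$. In a geodesic space, $N(s,y)=\lceil d(s,y)/(\dm-\eps)\rceil$. For $b\ge1$, a pair $(s,a)$ has \emph{step size at most $b$} if its next state $s^+$ satisfies $\E N(s,s^+)\le b$. Under Assumption~\ref{ass:noise} we also require $N(s,m)\le b$ almost surely, where $m$ is the next state before noise.

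\begin{theorem}\label{thm:local}
Under Assumptions~\ref{ass:reach} and~\ref{ass:noise}, the following hold for every bounded reward and every $\gamma$.
\begin{enumerate}
\item[(a)] If $d(s,y)\le\dm$, then $U(s)\ge\rho\,\gamma^{8K_*}\,\E\,U(y+\sigma\xi)$.
\item[(b)] If $x_1,x_2$ have step size at most $b$ and $N(s_1,s_2)<\infty$, then
\begin{equation}\label{eq:main}
\Delta Q^*\le|R(x_1)-R(x_2)|+\left(1-\gamma^{8K_*}\rho^{N(s_1,s_2)+2b}\right)\left(Q^*_{\max,(1,2)}-\frac{r_{\min}}{1-\gamma}\right).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:local}. The difficulty is that the value near $y$ may be concentrated on a set of arbitrary shape, and we know nothing about the agent's behavior except that it hits balls. We send the agent toward the center of mass of the excess value, and stop as soon as it lands on a good state. Each step that has a chance of hitting the ball also collects, in expectation, a definite share of the excess. Summing over steps gives the result.

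For $D=0$, part (a) and Eq.~\ref{eq:rho} give Eq.~\ref{eq:old} with the same constant. For $D\ge1$ the bound remains local and horizon-free, and the delay $8K_*$ is paid once, however far apart the states are. Moreover, $K_*$ depends on $\eps$ and $\sigma$ only through their ratio. For example, consider any dynamics on $\R$ in which the agent can aim within $\sigma$ of each point at distance up to $\dm\ge19\sigma$. Proposition~\ref{prop:drift} allows $\eps=2\sigma$ and $K=4$, and then $K_*<38$ no matter how small $\sigma$ is.

The proof of part (a) uses only Eq.~\ref{eq:excessive}. It therefore also applies to tasks that end with a unit payoff on entering a goal set, since their value functions satisfy Eq.~\ref{eq:excessive} for the unstopped dynamics.

\section{Theoretical Properties of the Bounds}

We first show that the constant $K_*$ has the right order (Sec.~\ref{sec:sharp}). We then turn to global bounds, which can be characterized for any noise distribution (Sec.~\ref{sec:char}), and compare the two kinds of bound (Sec.~\ref{sec:compare}).

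\subsection{Optimality of the Local Bound}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
Fix any $D\ge1$, $\sigma$, $\eps$, $K$ and $\dm$ with $\beta(0)\ge1/K$ and $\dm\ge5\bar\eta$. There are dynamics satisfying Assumptions~\ref{ass:reach} and~\ref{ass:noise}, and pairs $x_1,x_2$ at the same state with step size at most $2$, with the following property. If
\[
\Delta Q^*\le|R(x_1)-R(x_2)|+(1-\gamma^{j})\,Q^*_{\max,(1,2)}
\]
for all rewards in $[0,1]$ and all $\gamma$, then $j\ge\beta(0)K_*-1$.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. For these pairs, Theorem~\ref{thm:local} gives the inequality with $j=8K_*+4K\le12K_*$. If a perfectly aimed step hits its target at least half of the time, the worst-case delay thus lies between $K_*/2-1$ and $12K_*$. This holds simultaneously for all values of $D$, $K$ and $\eps/\sigma$.

\subsection{A Necessary and Sufficient Condition for General Noise}\label{sec:char}

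We now drop Assumption~\ref{ass:noise}. For fixed dynamics, let
\[
G=\sup\bigl\{V^*(s')-V^*(s)\ :\ s'\in\cS,\ s\in B(s'),\ 0\le R\le1,\ 0<\gamma<1\bigr\}
\]
be the largest jump that can occur inside a target. Traveling from $s$ to $B(s')$ shows that, for $d(s,s')\le\dm$,
\begin{equation}\label{eq:withG}
V^*(s')-V^*(s)\le(1-\rho)\,U(s')+\rho\,G\,\Delta r.
\end{equation}
This is Theorem~3 of \citet{gottesman}, for state values, with $G\Delta r$ in the role of their assumed bound. It remains to determine $G$ from the dynamics.

Call a set $E$ \emph{$(n,\lambda)$-holdable from $s'$} if some policy started at $s'$ has $\frac1n\sum_{t=1}^n\Prob(s_t\in E)\ge\lambda$. Let $n_*$ be the least integer $n\ge1$ with the following property: whenever a Borel set is $(n,\frac12)$-holdable from a state $s'$, it can be entered from each $s\in B(s')$ within $8n$ steps with probability at least $1/25$. If there is no such $n$, let $n_*=\infty$.

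\begin{theorem}\label{thm:char}
Under Assumption~\ref{ass:reach}, if all pairs have step size at most $b$, then
\[
\frac{n_*-1}{8}\le G\le202\,(1+2Kb)\,n_*.
\]
In particular, $G$ is finite if and only if $n_*$ is finite.
\end{theorem}

The proof is in Appendix~\ref{app:char}. In words, the agent has no need to reach its neighbor's state. It needs only to reach the sets in which its neighbor could linger. The noiseless striped river fails this test, because the even stripes are holdable from $0$ and unreachable from $w$. On the other hand, $n_*=1$ if each transition law available at $s'$ can be matched, to within total variation $2/5$, from each $s\in B(s')$. This can hold with bounded noise.

\subsection{Comparing Local and Global Bounds}\label{sec:compare}

For Gaussian noise, the same method identifies the growth rate of $G$ (proof in Appendix~\ref{app:global}).

\begin{theorem}\label{thm:global}
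Under Assumptions~\ref{ass:reach} and~\ref{ass:noise} with $D\ge1$, if all pairs have step size at most $b$, then
\[
G\le\frac{7Kb}{\Phi(-\bar\eta/2\sigma)}.
\]
Conversely, if $K\ge4$, $b\ge3$, $\dm\ge5\bar\eta$ and $w\equiv\eps-3\sigma\sqrt D>0$, then some dynamics satisfying these hypotheses have $G\ge1/(4\Phi(-w/2\sigma))$.
\end{theorem}

Fix $K\ge4$, $b\ge3$ and $D$, and let $\eps/\sigma\to\infty$. The worst-case constants of the global and local bounds are then, respectively,
\[
\exp\Bigl(\bigl(\tfrac18+o(1)\bigr)\frac{\eps^2}{\sigma^2}\Bigr)
\qquad\text{and}\qquad
\exp\Bigl(\bigl(\tfrac12+o(1)\bigr)\frac{\eps^2}{\sigma^2}\Bigr).
\]
The exponents differ for a simple reason. For a global bound, the trajectories from two nearby states may meet halfway, so the noise has to cover a distance of $\eps/2$. A local bound must also hold when all of the reward lies in a tiny region, and then the noise of one trajectory has to cover the full distance $\eps$.

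\section{Implications for RL}

To generalize from observed Q-values, \citet{gottesman} use the coarse-grained constant
\[
L_\alpha=\sup\left\{\frac{|Q^*(x_1)-Q^*(x_2)|}{d_{\mathcal X}(x_1,x_2)}\ :\ d_{\mathcal X}(x_1,x_2)\ge\alpha\right\},
\]
where $d_{\mathcal X}$ is a metric on state--action pairs. Their Proposition~2 addresses the single scale $\alpha=\dm$ under exact reachability. Our results cover every scale under approximate reachability (proof in Appendix~\ref{app:lalpha}).

\begin{proposition}\label{prop:lalpha}
Let $\cS$ be geodesic and $d_{\mathcal X}(x_1,x_2)\ge d(s_1,s_2)$. Under Assumption~\ref{ass:reach}, if all pairs have step size at most $b$, then for all $\alpha>0$ and all $\gamma$,
\[
L_\alpha\le\Delta r\left(\frac{K}{\dm-\eps}+\frac{1+K(2b+1)+C}{\alpha}\right)
\]
with $C=G$. If Assumption~\ref{ass:noise} also holds, one may take $C=\min(G,8K_*)$.
\end{proposition}

The first term is the reward that can be lost per unit of distance traveled. The constant $C$, which measures the cost of imprecise control, appears only in the second term and fades at large scales. With $C=8K_*$, the bound can be computed from the reward range, the noise level, the step size and the performance of a goal-reaching controller, before anything about $Q^*$ has been learned.

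\section{Conclusion}

Coarse-grained smoothness in stochastic continuous domains can be derived from the dynamics, with no hypothesis on the Q-function. Under Gaussian noise, reaching small balls is as good as reaching points, up to a delay of order $K_*$. Under general noise, the deciding property is whether holdable sets can be reached. Two quantitative gaps remain. Our upper and lower bounds on the delay differ by a factor of order $1/\beta(0)$, which matters for targets smaller than the noise, and the two sides of Theorem~\ref{thm:char} differ by a factor of order $Kb$.

\appendix

\section{Basic Inequalities and Proof of Proposition~\ref{prop:drift}}\label{app:basic}

Throughout the appendices, $u(y)\equiv\inf_{B(y)}U$, so that $u\le U$. The hop count $N$ is symmetric and satisfies the triangle inequality. Its sublevel sets are analytic, so it is universally measurable. We will often use $1-\gamma^j\le j(1-\gamma)$, which holds for $j=0$ and for real $j\ge1$.

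\begin{lemma}\label{lem:basic}
Suppose Assumption~\ref{ass:reach} holds, and let $\theta$ be a stopping time of finite mean under a policy started at $s$.
\begin{enumerate}
\item[(a)] $U(s)\ge\E[\gamma^\theta U(s_\theta)]$.
\item[(b)] If $d(s,y)\le\dm$, then $U(s)\ge\rho\,u(y)$. If $N(s,y)<\infty$, then $u(s)\ge\rho^{N(s,y)}u(y)$.
\item[(c)] If $\Delta r\le1$, then $U(s)\ge\E U(s_\theta)-\E\theta$ and $|u(s)-u(y)|\le KN(s,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Eq.~\ref{eq:excessive}, $\gamma^tU(s_t)$ is a bounded supermartingale tending to $0$ under any policy. Optional stopping gives (a), and also gives $U(s)\ge u(y)\E\gamma^\tau$ for the hitting time $\tau$ of $B(y)$. Optimizing over policies proves the first claim of (b). If $d(s,y)\le\dm-\eps$, that claim applies at every point of $B(s)$, so $u(s)\ge\rho\,u(y)$. Iterating proves the second claim. Part (c) follows from (a) and (b), since $U\le1/(1-\gamma)$ and $\rho\ge\gamma^K$.
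\end{proof}

Eq.~\ref{eq:withG} follows from part (b) and $u(s')\ge U(s')-G\Delta r$.

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
Fix $y$ and let $A=1/((1-\delta)(1-c))$. Define $\phi=0$ on $B(y)$, and elsewhere
\[
\phi(s)=A+\frac{d(s,y)}{(1-c)\dm}.
\]
If $d(s,y)>\dm$, make an attempt toward the point of the segment $[s,y]$ at distance $\dm$ from $s$. The expected distance to $y$ falls by at least $(1-c)\dm$, so $\E\phi(s'')\le\phi(s)-1$. If $d(s,y)\le\dm$ and $s\notin B(y)$, make an attempt toward $y$. Then $\E\phi(s'')\le\delta A+c/(1-c)=A-1\le\phi(s)-1$. Since $\phi\ge0$, summing these inequalities bounds the expected number of attempts by $\phi(s)$. This is at most $2A$ when $d(s,y)\le\dm$.
\end{proof}

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

Write $\bar F(m)=\E F(m+\sigma\xi)$ for a bounded function $F$. The main step is to prove
\begin{equation}\label{eq:harnack}
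u(y)\ge\gamma^{8K_*}\,\bar U(y)\qquad\text{for every }y.
\end{equation}
For $D=0$ both sides equal $U(y)$, so assume $D\ge1$. When $m$ and $z$ have different $\mathcal Z$-components we set $|m-z|=\infty$, and we put $\beta(\infty)=0$. Then $\Prob(m+\sigma\xi\in B(z))=\beta(|m-z|)$ for all $m$ and $z$.

\subsection{Hitting a target requires accurate aim}

Log-concavity properties like the following are known for noncentral chi-square probabilities \citep[see][]{sun}. We include a proof of the form we need.

\begin{lemma}\label{lem:g}
Write $\beta(t)=e^{-\zeta}g(\zeta)$ with $\zeta=t^2/2\sigma^2$. Then $\ln g$ is concave on $[0,\infty)$, and its derivative lies in $(0,1)$.
\end{lemma}

\begin{proof}
Let $\mu=\eps^2/2\sigma^2$. The Poisson mixture formula for the noncentral chi-square law and the series for the incomplete gamma function give
\[
g(\zeta)=\sum_{j\ge0}c_j\frac{\zeta^j}{j!},\qquad
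c_j=\Prob(\chi^2_{D+2j}\le2\mu)=\sum_{i\ge j}a_i,\qquad
a_i=\frac{e^{-\mu}\mu^{D/2+i}}{\Gamma(D/2+i+1)}.
\]
The ratio $a_{i+1}/a_i$ decreases in $i$, so $c_j/a_j=\sum_{l\ge0}a_{j+l}/a_j$ decreases in $j$. Hence $h_j\equiv c_{j+1}/c_j=1-a_j/c_j$ is decreasing and lies in $(0,1)$. Let $J$ have probabilities proportional to $c_j\zeta^j/j!$. Then $(\ln g)'=\E h_J\in(0,1)$, and for $\zeta>0$ we have $(\ln g)''=\mathrm{Cov}(J,h_J)/\zeta\le0$.
\end{proof}

In particular, $\beta$ is continuous and strictly decreases to $0$, so $\eta$ is well defined. With $\zeta_*=\eta^2/2\sigma^2$ we have $g(0)=\beta(0)$ and $g(\zeta_*)=e^{\zeta_*}/K$, so $K_*/K=g(\zeta_*)/g(0)\ge1$. Looking only at the first coordinate of the noise gives
\begin{equation}\label{eq:etabar}
\beta(\bar\eta)\le\Phi\bigl(-\sqrt{2\ln K}\bigr)\le\frac1{2K},
\end{equation}
and therefore $\eta\le\bar\eta$.

\begin{lemma}\label{lem:aim}
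Let a policy started outside $B(z)$ first enter it at time $\tau$, with $\E\tau\le K$. Put $X=|m_\tau-z|^2/2\sigma^2$. Then
\[
\Prob(|m_\tau-z|\le\bar\eta)\ge\frac12,\qquad \E\ln\frac{g(X)}{g(0)}\le\ln\frac{K_*}{K}.
\]
\end{lemma}

\begin{proof}
The event $\{\tau\ge t\}$ is determined by $s_0,\dots,s_{t-1}$. Conditioning on the past and on $m_t$,
\[
\E\frac1{\beta(|m_\tau-z|)}=\sum_{t\ge1}\Prob\bigl(\tau\ge t,\ |m_t-z|<\infty\bigr)\le K.
\]
The first claim follows from Markov's inequality and Eq.~\ref{eq:etabar}. By Lemma~\ref{lem:g}, the function $f(\zeta)=\zeta-\ln g(\zeta)$, which equals $\ln(1/\beta)$, is convex with derivative bounded below by a positive constant. Jensen's inequality gives $\E f(X)\le\ln K=f(\zeta_*)$. Hence $\E X$ is finite and $f(\E X)\le f(\zeta_*)$, so $\E X\le\zeta_*$. Since $\ln g$ is concave and increasing, $\E\ln g(X)\le\ln g(\zeta_*)$.
\end{proof}

\subsection{Choosing the target}

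\begin{lemma}\label{lem:target}
Let $F\ge0$ be bounded, with $\bar F(y)>0$. There are a state $z$ with $|z-y|\le\bar\eta$ and a function $\psi:\cS\to[0,1]$ such that
\begin{equation}\label{eq:share}
\bar F(m)\ge\bar F(y)\,\psi(m)\,\beta(|m-z|)\qquad\text{for all }m,
\end{equation}
and such that every policy as in Lemma~\ref{lem:aim} satisfies
\begin{equation}\label{eq:p}
\E[\gamma^\tau\psi(m_\tau)]\ge p\equiv\frac{\gamma^{2K}K}{2K_*}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi$ be the density of $\sigma\xi$. Let $Y$ have density $F(y+\cdot)\varphi(\cdot)/\bar F(y)$, and put $\omega=\E Y$. For $v\in\R^D$, Jensen's inequality gives
\begin{equation}\label{eq:tangent}
\frac{\bar F(y+v)}{\bar F(y)}=\E\exp\left(\frac{2\langle Y,v\rangle-|v|^2}{2\sigma^2}\right)\ge\exp\left(\frac{|\omega|^2-|v-\omega|^2}{2\sigma^2}\right).
\end{equation}
We set $\psi(m)=0$ when $|m-y|=\infty$, and distinguish two cases.

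\emph{Case 1: $|\omega|\le\bar\eta$.} Take $z=y+\omega$ and $\psi(m)=g(0)/g(\zeta)$, where $\zeta=|m-z|^2/2\sigma^2$. By Eq.~\ref{eq:tangent}, $\bar F(m)/\bar F(y)\ge e^{-\zeta}=\beta(|m-z|)/g(\zeta)$. As $g(0)\le1$, this implies Eq.~\ref{eq:share}. By Jensen's inequality and Lemma~\ref{lem:aim},
\[
\E[\gamma^\tau\psi(m_\tau)]\ge\exp\bigl(\E\tau\ln\gamma+\E\ln\psi(m_\tau)\bigr)\ge\gamma^KK/K_*\ge p.
\]

\emph{Case 2: $|\omega|>\bar\eta$.} Take $z=y+\bar\eta\,\omega/|\omega|$ and $\psi(m)=\one\{|m-z|\le\bar\eta\}$. If $\psi(y+v)=1$, then $|v-\omega|\le\bar\eta+(|\omega|-\bar\eta)=|\omega|$. Eq.~\ref{eq:tangent} then gives $\bar F(y+v)\ge\bar F(y)$, which implies Eq.~\ref{eq:share}. By Lemma~\ref{lem:aim}, the event $\psi(m_\tau)=1$ has probability at least $1/2$, so the conditional mean of $\tau$ on it is at most $2K$. Jensen's inequality gives $\E[\gamma^\tau\psi(m_\tau)]\ge\gamma^{2K}/2\ge p$.
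\end{proof}

\subsection{Stopping at a good state}\label{app:stop}

We now prove Eq.~\ref{eq:harnack}. Let $H=\{y+v:|v|\le4\bar\eta\}$ and $L=\inf_HU\le u(y)$. If $\bar U(y)\le L$ there is nothing to prove. Otherwise define
\[
\Delta=\frac{\bar U(y)-L}{2},\qquad F=(U-L-\Delta)_+,\qquad E=\{F>0\}.
\]
Then $\bar F(y)\ge\Delta>0$. Take $z$ and $\psi$ from Lemma~\ref{lem:target}, and note that $B(z)\subset H$.

First let $s\in H\setminus B(z)$. Since $d(s,z)\le5\bar\eta\le\dm$, some policy enters $B(z)$ at a time $\tau\ge1$ with $\E\tau\le K$. Let $\tau_E=\inf\{t\ge1:s_t\in E\}$ and $\theta=\min(\tau,\tau_E)$. The state $s_\theta$ lies in $E$ or in $H$, so
\[
U(s_\theta)\ge L+\Delta\one_E(s_\theta)+F(s_\theta).
\]
Put $P=\E[\gamma^\theta\one_E(s_\theta)]$. Lemma~\ref{lem:basic}(a) and $\E\gamma^\theta\ge\gamma^K$ give
\begin{equation}\label{eq:three}
U(s)\ge\gamma^KL+\Delta P+\E[\gamma^\theta F(s_\theta)].
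\end{equation}
We have $F(s_t)=0$ for $1\le t<\theta$, and the event $\{\theta\ge t\}$ is determined before step $t$. Therefore
\begin{align*}
\E[\gamma^\theta F(s_\theta)]
&=\sum_{t\ge1}\gamma^t\,\E\bigl[\bar F(m_t)\one\{\theta\ge t\}\bigr]\\
&\ge\Delta\sum_{t\ge1}\gamma^t\,\E\bigl[\psi(m_t)\beta(|m_t-z|)\one\{\theta\ge t\}\bigr]\\
&=\Delta\,\E\bigl[\gamma^\tau\psi(m_\tau)\one\{\tau\le\tau_E\}\bigr]\ \ge\ \Delta(p-P).
\end{align*}
The first inequality is Eq.~\ref{eq:share}. The last uses Eq.~\ref{eq:p} and the fact that $\gamma^\tau\psi(m_\tau)\le\gamma^\theta\one_E(s_\theta)$ when $\tau_E<\tau$. On substituting in Eq.~\ref{eq:three}, the terms in $P$ cancel:
\begin{equation}\label{eq:outside}
U(s)\ge\gamma^KL+\Delta p\qquad\text{for }s\in H\setminus B(z).
\end{equation}

Next let $s\in B(z)$. Let $z'$ be at distance $3\eps$ from $z$ on the ray from $z$ through $y$ (on any ray if $z=y$). Then $|z'-y|\le3\bar\eta$, so $B(z')\subset H\setminus B(z)$. Also $d(s,z')\le4\eps\le\dm$. Lemma~\ref{lem:basic}(b) and Eq.~\ref{eq:outside} give $U(s)\ge\gamma^K(\gamma^KL+\Delta p)$.

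This weaker bound holds on all of $H$, so $L\ge\gamma^{2K}L+\gamma^K\Delta p$. Writing $\kappa=K_*/K\ge1$ and $\nu=\gamma^{-K}\ge1$, we obtain
\[
\bar U(y)=L+2\Delta\le L\bigl(1+4\kappa(\nu^3-\nu)\bigr)\le L\,\nu^{8\kappa}=L\,\gamma^{-8K_*}.
\]
For the second inequality, both factors equal $1$ at $\nu=1$, and their derivatives satisfy $4\kappa(3\nu^2-1)\le8\kappa\nu^3\le8\kappa\nu^{8\kappa-1}$, because $2\nu^3-3\nu^2+1=(\nu-1)^2(2\nu+1)$. This proves Eq.~\ref{eq:harnack}.

\subsection{Completing the proof}

Part (a) follows from Eq.~\ref{eq:harnack} and Lemma~\ref{lem:basic}(b). For part (b), let $s_i^+$ be the next state from $x_i$, and let $W_i=\E U(s_i^+)$. Put $\Lambda=\gamma^{8K_*}\rho^{N(s_1,s_2)+2b}$. For any fixed $y$ with $N(s_1,y)\le b$ we have $\E N(s_2^+,y)\le N(s_1,s_2)+2b$. Lemma~\ref{lem:basic}(b), Jensen's inequality and Eq.~\ref{eq:harnack} give
\[
W_2\ge u(y)\,\E\rho^{N(s_2^+,y)}\ge\Lambda\,\bar U(y).
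\]
Averaging $y$ over the law of the next state before noise from $x_1$ yields $W_2\ge\Lambda W_1$. Hence
\[
Q^*(x_1)-Q^*(x_2)=R(x_1)-R(x_2)+\gamma(W_1-W_2)\le|R(x_1)-R(x_2)|+(1-\Lambda)\gamma W_1.
\]
Finally, $Q^*(x_1)-r_{\min}/(1-\gamma)=R(x_1)-r_{\min}+\gamma W_1\ge\gamma W_1$. Exchanging $x_1$ and $x_2$ completes the proof. \qed

\section{Modification of Assumption~\ref{ass:noise}}\label{app:noise}

Replace $\sigma\xi$ by noise $\xi'$ with a positive density $\varphi$ such that $\ln\varphi(v)+|v|^2/2\sigma^2$ is convex. Logistic and Student distributions have this property for suitable $\sigma$. Let $\bar\eta\ge\eps$ be such that $\Prob(|v+\xi'|\le\eps)\le1/(2K)$ whenever $|v|>\bar\eta$, and suppose that $\dm\ge5\bar\eta$. Then Theorem~\ref{thm:local} holds with $K_*=K\exp(\bar\eta^2/2\sigma^2)$.

To see this, read $\beta(|m-z|)$ as $\Prob(m+\xi'\in B(z))$, and make three changes to the proof. First, the first claim of Lemma~\ref{lem:aim} follows from
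\[
\Prob(|m_\tau-z|>\bar\eta)\le\sum_{t\ge1}\frac{\Prob(\tau\ge t)}{2K}\le\frac12.
\]
Second, $v\mapsto\varphi(v'-v)e^{|v|^2/2\sigma^2}$ is log-convex for each $v'$. By H\"older's inequality, so is the finite positive function $\bar F(y+v)e^{|v|^2/2\sigma^2}$. Taking $\omega/\sigma^2$ to be a subgradient of its logarithm at $0$ gives the lower bound in Eq.~\ref{eq:tangent}. Third, in Case~1 of Lemma~\ref{lem:target} take $\psi(m)=e^{-\bar\eta^2/2\sigma^2}\one\{|m-z|\le\bar\eta\}$. Eq.~\ref{eq:share} follows from Eq.~\ref{eq:tangent}, and Eq.~\ref{eq:p} follows as in Case~2. The remaining steps do not use the form of the noise.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $\cS=\mathcal A=\R^D$. Let $\Pi$ fix every point with $|m|\ge\eta$ and push the other points radially onto the sphere of radius $\eta$, with $\Pi(0)=\eta e_1$. Put $s^\circ=\eps e_1$. The next state before noise is $\Pi(s+a)$ if $s\ne s^\circ$, and is $s+a$ if $s=s^\circ$. From any state, the action $y-s$ aims within $\eta$ of $y$, and so hits $B(y)$ with probability at least $\beta(\eta)=1/K$. Both assumptions therefore hold.

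Let $x_1$ and $x_2$ be the pairs at $s^\circ$ that aim at $0$ and at $\eta e_1$. Both aims are within $\bar\eta$ of $s^\circ$, hence within one hop. The Gaussian concentration inequality $\Prob(|\xi|\le\E|\xi|-t)\le e^{-t^2/2}$, together with $\beta(0)\ge1/K$, gives $\sigma\E|\xi|\le\bar\eta$. As $\dm-\eps\ge4\bar\eta$, we have $\E N(s^\circ,s_i^+)\le1+2\bar\eta/(4\bar\eta)\le2$. Both pairs thus have step size at most $2$.

For $0<h<\eps$, let $R(s,a)=\one\{|s|\le h\}$, so that $R(x_1)=R(x_2)=0$. Put $p_t=\Prob(|te_1+\sigma\xi|\le h)$, which decreases in $t$ by Lemma~\ref{lem:g} applied with radius $h$. The agent almost surely never returns to $s^\circ$. After its first action, the best achievable probability of reward at each step is therefore $p_\eta$, and
\[
Q^*(x_1)=\gamma p_0+\frac{\gamma^2p_\eta}{1-\gamma},\qquad Q^*(x_2)=\frac{\gamma p_\eta}{1-\gamma}.
\]
The assumed inequality gives $\gamma^{-j}\ge Q^*(x_1)/Q^*(x_2)=1+(1-\gamma)(p_0/p_\eta-1)$. As $h\to0$, the ratio $p_0/p_\eta$ tends to the ratio of Gaussian densities, which is $e^{\eta^2/2\sigma^2}=\beta(0)K_*$. Letting $\gamma\to1$ gives $j\ge\beta(0)K_*-1$. \qed

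The comparison in Sec.~\ref{sec:compare} does not depend on the unbounded actions of this example. Restrict them to $|a|\le\dm$, and replace $\eta$ by $w=\eps-3\sigma\sqrt D$. The verification at the end of Appendix~\ref{app:global} then gives $K=4$ and step size at most $3$ for all pairs, and the calculation above gives $j\ge e^{w^2/2\sigma^2}-1$.

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

Fix $\gamma$ and a reward in $[0,1]$, and take $r_{\min}=0$, so that $U=V^*$. Let $M=\sup_s(U(s)-u(s))$, which is finite. Then $G$ is the supremum of $M$ over $\gamma$ and $R$.

\begin{lemma}\label{lem:level}
Under the hypotheses of Theorem~\ref{thm:char}, let $A\ge0$ and $\lambda\in(0,1)$. Suppose that, for every $s'$, the set $E_{s'}=\{U>u(s')+A\}$ is not $(n,\lambda)$-holdable from $s'$. Then
\[
M\le A+\frac{n(1+Kb)}{1-\lambda}.
\]
\end{lemma}

\begin{proof}
We may assume $M>A$. Fix $s'$ and $\iota>0$, and take a policy whose value at $s'$ is at least $U(s')-\iota$. Its first $t$ rewards total at most $t$, and its remaining return is at most $\E U(s_t)$. Let $\pi_n$ be the average of the laws of $s_1,\dots,s_n$ under this policy. Then
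\[
U(s')-\iota\le n+\int U\,d\pi_n,\qquad\pi_n(E_{s'})<\lambda,\qquad\int N(s',\cdot)\,d\pi_n\le nb.
\]
By Lemma~\ref{lem:basic}(c), every state $z$ has $U(z)\le u(z)+M\le u(s')+KN(s',z)+M$. Using this on $E_{s'}$, and the definition of $E_{s'}$ elsewhere,
\[
U(z)\le u(s')+A+(M-A)\one_{E_{s'}}(z)+KN(s',z).
\]
Integrating gives $U(s')-u(s')\le\iota+A+\lambda(M-A)+n(1+Kb)$. Let $\iota\to0$, take the supremum over $s'$, and rearrange.
\end{proof}

\paragraph{Upper bound.}
Let $n=n_*<\infty$, and suppose that $E_{s'}$ is $(n,\frac12)$-holdable from $s'$. Being universally measurable, it has a Borel subset $E$ that is also $(n,\frac12)$-holdable from $s'$. From $s\in B(s')$, run the policy provided by the definition of $n_*$. Let $\theta$ be the smaller of $8n$ and the hitting time of $E$. Since $N(s',s)\le1$, we have $\E N(s',s_\theta)\le1+8nb\le16nb$.

If $E$ is hit, then $U(s_\theta)\ge u(s')+A$. Otherwise $U(s_\theta)\ge u(s')-KN(s',s_\theta)$. By Lemma~\ref{lem:basic}(c),
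\[
U(s)\ge u(s')+\frac A{25}-16nKb-8n.
\]
Taking the infimum over $s\in B(s')$ gives $A\le200n(1+2Kb)$. Every larger $A$ therefore satisfies the hypothesis of Lemma~\ref{lem:level} with $\lambda=\frac12$, and so
\[
M\le200n(1+2Kb)+2n(1+Kb)\le202n(1+2Kb).
\]

\paragraph{Lower bound.}
Suppose $G<\infty$, and let $n=\max(1,\lceil8G\rceil)\le8G+1$. Let a Borel set $E$ be $(n,\frac12)$-holdable from $s'$, and let $s\in B(s')$. Choose the reward $\one_E$ and $\gamma=1-1/(2n)$. Since $\gamma^t\ge1/2$ for $t\le n$, we have $V^*(s')\ge n/4$. Hence $V^*(s)\ge n/4-G\ge n/8$.

A policy that first enters $E$ at time $\tau$ has value at most $2n\,\E\gamma^\tau$, so $\sup_\pi\E^\pi\gamma^\tau\ge1/16$ from $s$. Also $\E\gamma^\tau\le\Prob(\tau\le8n)+e^{-4}$. As $1/16-e^{-4}>1/25$, some policy has $\Prob(\tau\le8n)\ge1/25$. Thus $n_*\le n\le8G+1$. \qed

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

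\paragraph{Upper bound.}
We keep the notation of Appendix~\ref{app:char} and put $q=\Phi(-\bar\eta/2\sigma)$. Suppose that $E=E_{s'}$ is $(1,1-q)$-holdable from $s'$. The law of the next state is a mixture of Gaussians, so some $y$ with $N(s',y)\le b$ has $\Prob(y+\sigma\xi\in E)\ge1-q$. Two Gaussians of covariance $\sigma^2I$ whose means are at most $\bar\eta$ apart have total variation distance at most $1-2q$. Hence
\[
\Prob(m+\sigma\xi\in E)\ge q\qquad\text{whenever }|m-y|\le\bar\eta.
\]

Define $H$ and $L$ around $y$ as in Appendix~\ref{app:stop}, and let $\ell=u(s')+A$. We claim that $\ell-L\le4K/q$, and may assume $\ell>L$. From $s\in H\setminus B(y)$, run a policy that enters $B(y)$ at time $\tau$, with $\E\tau\le K$. Let $t_0$ be the first $t\ge1$ with $|m_t-y|\le\bar\eta$. By Lemma~\ref{lem:aim}, $\Prob(t_0\le\tau)\ge1/2$. The event $\{t_0=t\le\tau\}$ is determined before $\xi_t$ is drawn, so $E$ is visited by time $\tau$ with probability at least $q/2$. Stopping on entering $E$ or $B(y)$, Lemma~\ref{lem:basic}(c) gives
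\[
U(s)\ge L+\frac q2(\ell-L)-K.
\]
From $s\in B(y)$, first travel to a target contained in $H\setminus B(y)$, as in Appendix~\ref{app:stop}. This loses at most a further $K$. Taking the infimum over $H$ proves the claim.

Since $L\le u(y)\le u(s')+Kb$, we conclude that $A\le Kb+4K/q$. Lemma~\ref{lem:level}, with $n=1$ and $\lambda=1-q$, applies to every larger $A$. Therefore
\[
M\le Kb+\frac{4K+1+Kb}{q}\le\frac{7Kb}{q}.
\]

\paragraph{Lower bound.}
Use the striped river of Sec.~\ref{sec:example} in $\R^D$, with $|a|\le\dm$, and with the parity and the rounding applied to the first coordinate. The action $y-s$ aims within $w$ of $y$. By Markov's inequality, $|\xi|\le3\sqrt D$ with probability at least $8/9$, and in that case the next state is in $B(y)$. Its expected distance from $y$ is at most $w+\sigma\sqrt D\le\eps\le\dm/5$. Proposition~\ref{prop:drift}, with $k=1$ and $\delta=c=1/4$, gives Assumption~\ref{ass:reach} with $K=4$.

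For every action, the displacement before noise and the expected displacement after noise are at most $\dm+\eps\le\frac32(\dm-\eps)$. All step sizes are therefore at most $3$. Finally, $we_1\in B(0)$, and letting $\gamma\to1$ in Eq.~\ref{eq:stripes} gives $G\ge1/(2q_0)\ge1/(4\Phi(-w/2\sigma))$. \qed

\section{Proof of Proposition~\ref{prop:lalpha}}\label{app:lalpha}

By shifting and scaling we may take rewards in $[0,1]$. Lemma~\ref{lem:basic}(c) gives $U(z_1)-U(z_2)\le G+u(z_1)-u(z_2)\le G+KN(z_1,z_2)$ for all states $z_1,z_2$. Apply this to independent next states from $x_1$ and $x_2$, whose expected hop distance is at most $N(s_1,s_2)+2b$. We obtain
\[
\Delta Q^*\le1+C+K\bigl(N(s_1,s_2)+2b\bigr)
\]
with $C=G$. Under Assumption~\ref{ass:noise}, Eq.~\ref{eq:main} gives the same inequality with $C=8K_*$, because $\rho\ge\gamma^K$ and $Q^*\le1/(1-\gamma)$. Now use $N(s_1,s_2)\le1+d_{\mathcal X}(x_1,x_2)/(\dm-\eps)$, and divide by $d_{\mathcal X}(x_1,x_2)\ge\alpha$. \qed

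\end{document}
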